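# How Many Examples per Task Does Proper Meta-Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper meta-learner receives $m$ labeled examples from each of $n$ tasks and selects a hypothesis class from a finite family. In the realizable, distribution-free setting, Alon, Hanneke, Moran and Shalit analyzed worst-case empirical risk minimization (ERM). As $n\to\infty$, its error either vanishes at a finite $m$ or is at least $1/(m+1)$ infinitely often. We study the corresponding question for arbitrary proper learners.

For classes of VC dimension one, we determine the worst-case error for all $n$ and $m$. Up to logarithmic factors in $m$, it is
$$
\frac1n+\frac{1}{m+\bigl(m\min\{m,\log n\}\bigr)^{2/3}}.
$$
The optimal rate with unlimited tasks is therefore $m^{-4/3}$, and a polynomial improvement over ERM begins at about $\exp(\sqrt m)$ tasks. For VC dimension $d\ge4$, we prove a lower bound of order $d/m^{1+1/\lfloor d/4\rfloor}$ for every proper learner and every number of tasks. Hence ERM is minimax optimal up to one logarithm once $d\ge\log m$. Finally, we give an exact combinatorial condition under which $m$ examples per task suffice for vanishing error, and show that the ERM dichotomy fails for optimal learners. The rates are proved by reductions between meta-learning and polynomial approximation.

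## 1 Introduction

Classical learning theory measures data with one number. Meta-learning needs two: the number of tasks and the number of examples from each task (Baxter, 2000). The two are not interchangeable. A service may have very many users and only a few observations of each, and adding users does not lengthen any one record. Some error may therefore remain however many tasks are available.

Aliakbarpour et al. (2024) showed that this remaining error can be zero. For halfspaces over a shared $k$-dimensional linear representation, $k+2$ examples per task suffice in the realizable case. Alon et al. (2024) then considered every finite family of VC classes and characterized the error of worst-case ERM, which may return any class consistent with the data. They found a dichotomy. If a certain Helly number is finite, boundedly many examples per task suffice. Otherwise the limiting error is at least $1/(m+1)$ for infinitely many $m$. It is always $O(\log m/m)$.

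Their lower bound on the number of tasks applies to all proper learners. Their lower bound on the number of examples applies only to worst-case ERM. The difference matters because consistency uses little of the data. With many tasks, a learner can estimate how often each kind of sample occurs, and these frequencies may expose a bad class that no single sample refutes. This leaves the following question.

> ***What error can the best proper meta-learner achieve with $m$ examples per task, and when is it smaller than the error of ERM?***

The expectation of any statistic of $m$ examples is a polynomial of degree $m$ in the task distribution. We use this fact in both directions. Polynomial approximations are converted into meta-learners, and degree lower bounds are converted into pairs of task populations that cannot be told apart.

**Contributions.**

- **An exact condition for bounded samples.** Theorem 3.2 characterizes, for each finite VC family and each $m$, whether some proper learner has vanishing error. Proposition 3.3 shows that the condition is strictly weaker than the one for ERM, and that nonzero optimal errors can decay arbitrarily fast.

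- **The learning surface in dimension one.** Theorems 4.1 and 4.2 match up to logarithmic factors for all $n$ and $m$. Every finite family of VC dimension one admits limiting error $\widetilde O(m^{-4/3})$, and one fixed family forces $\Omega(m^{-4/3})$.

- **A lower bound for all proper learners in higher dimension.** Theorem 4.3 gives error $\Omega(d/m^{1+1/\lfloor d/4\rfloor})$ even with infinitely many tasks. This is $\Omega(d/m)$ when $d\ge\log m$.

**Scope.** We work with binary labels, finite families and realizable task populations, as Alon et al. do. The results concern information and make no claim about running time. One range remains open: for $2\le d\ll\log m$ and more than $\exp(\sqrt m)$ tasks, our bounds differ by a factor $m^{O(1/d)}$, apart from logarithms.

## 2 Preliminaries: Families and Learning Surfaces

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. The domain $\mathcal X$ is countable, which avoids questions of measurability, and $\mathcal Z=\mathcal X\times\{0,1\}$.

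### 2.1 Tasks and proper meta-learners

A *task* is a distribution $P$ on $\mathcal Z$, and a *population* is a distribution $Q$ over tasks. For a nonempty class $H\subseteq\{0,1\}^{\mathcal X}$, put
$$
\operatorname{err}_P(H)=\inf_{h\in H}P\{(x,y):h(x)\ne y\},
\qquad
\operatorname{err}_Q(H)=\mathbb E_{P\sim Q}\operatorname{err}_P(H).
$$
The class $H$ *realizes* a finite set of examples if some $h\in H$ labels all of them correctly. If $\operatorname{err}_P(H)=0$, then $H$ realizes every finite subset of the support of $P$.

A *family* $\mathbb H$ is a finite set of classes of finite VC dimension. Its dimension is the largest VC dimension of a member. A population is *realizable* if $\operatorname{err}_Q(H)=0$ for some $H\in\mathbb H$.

A *proper meta-learner* $\mathcal A$ receives $m$ independent examples from each of $n$ independent tasks drawn from $Q$. It returns a member of $\mathbb H$ and may be randomized.

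**Definition 2.1 (Optimal learning surface).**
$$
\varepsilon^\star_{\mathbb H}(n,m)=\inf_{\mathcal A}\ \sup_{Q\text{ realizable}}\mathbb E\operatorname{err}_Q(\mathcal A),
\qquad
\varepsilon^\star_{\mathbb H}(\infty,m)=\lim_{n\to\infty}\varepsilon^\star_{\mathbb H}(n,m).
$$

*Description and purpose.* Call a class *consistent* if it realizes each of the $n$ samples. The ERM surface of Alon et al. measures the worst consistent class. Definition 2.1 measures the best selection rule.

### 2.2 The ERM benchmark

Let $\varphi_M(Q,H)$ be the probability that $H$ fails to realize $M$ examples from one task drawn from $Q$.

**Proposition 2.2.** If $H$ has VC dimension at most $d$ and $M\ge d\ge1$, then every population satisfies
$$
\operatorname{err}_Q(H)\le C\,\frac{d\log(2M/d)}{M}+2\varphi_M(Q,H).\tag{1}
$$
If $\mathbb H$ has dimension at most $d\le m$ and $Q$ is realizable, every learner that returns a consistent class has expected error at most
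$$
C\left(\frac{\log(2|\mathbb H|)}n+\frac{d\log(2m/d)}m\right).
$$

*Description and purpose.* This is the upper bound of Alon et al., with the dependence on the family written out. It is the benchmark for all our rates.

### 2.3 Confusable set systems

A *set system* $(Y,\mathcal F)$ consists of a finite set $Y$ and a nonempty collection $\mathcal F$ of its subsets. For a distribution $p$ on $Y$, let $\kappa(p)=\min_{F\in\mathcal F}p(F)$.

**Definition 2.3.** A set system is *$(m,\gamma,\tau)$-confusable* if there are finitely supported priors $\nu_0,\nu_1$ over distributions on $Y$ such that
$$
\mathbb E_{\nu_0}\kappa=0,\qquad
\mathbb E_{\nu_1}\kappa\ge\gamma,\qquad
\operatorname{TV}\bigl(\mathbb E_{\nu_0}p^{\otimes m},\ \mathbb E_{\nu_1}p^{\otimes m}\bigr)\le\tau.
$$

*Description and purpose.* The members of $\mathcal F$ will be the error sets of hypotheses. Under $\nu_0$, some hypothesis is always perfect. Under $\nu_1$, the best hypothesis has average error at least $\gamma$.

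We use one result about Boolean functions. Let $\mathrm{NOR}_T:\{0,1\}^T\to\{0,1\}$ be the indicator of the zero vector.

**Fact 2.4 (Nisan and Szegedy, 1994).** A real polynomial that is within $1/3$ of $\mathrm{NOR}_T$ at every point of $\{0,1\}^T$ has degree at least $\sqrt{T/6}$.

## 3 Structural Results

All proofs are in Appendix B.

### 3.1 Lower-bound transfer

**Proposition 3.1 (From set systems to families).** Let $d\ge1$, and take countably many set systems $(Y,\mathcal F)$ for which $\mathcal F\cup\{\emptyset\}$ has VC dimension at most $d$. There is a family $\mathbb H$ with two classes and dimension at most $d$ such that
$$
\varepsilon^\star_{\mathbb H}(n,m)\ge\frac\gamma8\,(1-n\tau)
$$
whenever one of the systems is $(m,\gamma,\tau)$-confusable.

*Description and significance.* One fixed family inherits the hardness of all the systems, so the resulting lower bounds hold for all $m$ simultaneously. When $\tau=0$, additional tasks do not help.

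### 3.2 When boundedly many examples suffice

Let $\mathbb G\subseteq\mathbb H$ be nonempty. A finite set $S\subseteq\mathcal Z$ is *$(\mathbb G,m)$-plausible* if some class in $\mathbb G$ realizes $S$, and every class in $\mathbb G$ realizes every subset of $S$ of size at most $m$.

**Theorem 3.2 (Exact condition for vanishing error).** For every family $\mathbb H$ and every $m\ge1$, the following are equivalent.

1. $\varepsilon^\star_{\mathbb H}(\infty,m)=0$.
2. For each nonempty $\mathbb G\subseteq\mathbb H$, some class in $\mathbb H$ realizes all $(\mathbb G,m)$-plausible sets.

*Description and significance.* Alon et al. characterize worst-case ERM by the *dual Helly number*. This is the least $m$ such that, whenever one class realizes a set and another does not, the second already fails on at most $m$ of its examples. That condition makes every surviving class safe. Theorem 3.2 asks for only one safe choice for each possible set of survivors.

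**Proposition 3.3 (Failure of the dichotomy).** The following hold for families with two classes and dimension one.

1. Some such family has infinite dual Helly number and $\varepsilon^\star_{\mathbb H}(\infty,1)=0$.
2. For every positive sequence $(\beta_m)$, some such family satisfies $0<\varepsilon^\star_{\mathbb H}(\infty,m)\le\beta_m$ for all $m$.

*Description and significance.* For worst-case ERM, no family has a limiting error that stays positive and is $o(1/m)$. For optimal learners there is no such gap.

## 4 Optimal Rates for VC Families

For real $n\ge1$, write
$$
K(n,m)=\min\{m,\ 1+\log n\}.
$$

### 4.1 Dimension one

**Theorem 4.1 (Upper bound).** Let $\mathbb H$ have dimension at most one, and put $s=\log(2|\mathbb H|)$. For all $m\ge2$ and $n\ge s$,
$$
\varepsilon^\star_{\mathbb H}(n,m)\le C\left(\frac sn+\min\left\{\frac{\log m}{m},\ \frac{(\log m)^{7/3}}{\bigl(m\,K(n/s,m)\bigr)^{2/3}}\right\}\right).
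$$

*Description and significance.* From samples of size $m$, the learner estimates how often each class would be refuted by samples of size almost $m^{4/3}$. It selects the class with the smallest estimate. Consequently, worst-case ERM is polynomially suboptimal, for infinitely many $m$, on every family of dimension one with infinite dual Helly number.

**Theorem 4.2 (Lower bound).** There is a family $\mathbb H$ with two classes and dimension one such that, for all $n\ge1$ and $m\ge2$,
$$
\varepsilon^\star_{\mathbb H}(n,m)\ge c\left(\frac1n+\frac1{m\log m+\bigl(m\,K(n,m)\bigr)^{2/3}}\right).
$$
In particular, $\varepsilon^\star_{\mathbb H}(\infty,m)\ge c\,m^{-4/3}$.

*Description and significance.* Both the exponent $4/3$ and the very large number of tasks used in Theorem 4.1 are necessary. The proof turns a statistic that detects a bad class into an approximation of NOR whose degree is too small.

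### 4.2 Higher dimension

**Theorem 4.3 (Lower bound with unlimited tasks).** For every $d\ge4$, there is a family $\mathbb H$ with two classes and dimension at most $d$ such that, for all $m\ge d$,
$$
\varepsilon^\star_{\mathbb H}(\infty,m)\ge c\,\frac{d}{m^{1+1/\lfloor d/4\rfloor}}.
$$

*Description and significance.* The improvement available in dimension one disappears as the dimension grows. Each task in the construction hides $6m^2$ bits by secret sharing, and a class fits the task exactly when some bit equals one. Any $m$ examples depend on fewer than $m$ of the bits, which is below the approximate degree of their NOR.

### 4.3 Resulting picture

Let $\mathcal E_d(n,m)$ be the supremum of $\varepsilon^\star_{\mathbb H}(n,m)$ over families with two classes and dimension at most $d$.

**Corollary 4.4.** Let $m\ge2$ and $1\le d\le m$. Up to factors polylogarithmic in $m$, the quantity $\mathcal E_d(n,m)$ is as follows.

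| Dimension | Number of tasks | Optimal error |
|---|---|---|
| any $d$ | $\log n\le\sqrt m$ | $1/n+d/m$ |
| $d=1$ | $\sqrt m\le\log n\le m$ | $(m\log n)^{-2/3}$ |
| $d=1$ | $\log n\ge m$ | $m^{-4/3}$ |
| $d\ge\log m$ | any $n$ | $1/n+d/m$ |

In the last row, the upper and lower bounds differ by a factor $O(\log(2m/d))$.

*Description and significance.* ERM attains the first and last rows. The middle rows require information beyond consistency, as Appendix A shows.

## 5 Related Work

The model goes back to Baxter (2000). Aliakbarpour et al. (2024) gave a sufficient condition for learning with boundedly many examples per task. The closest work is Alon et al. (2024), who adapted the dual Helly number of Bousquet et al. (2020) to characterize worst-case ERM. Our results use the same model and replace worst-case ERM by the optimal proper learner.

The exponent $4/3$ is related to the $\widetilde\Theta(N^{3/4})$ approximate degree of the surjectivity function (Sherstov, 2018; Bun, Kothari and Thaler, 2018). Our upper bound follows Sherstov's method of expanding an outer approximation into conjunctions and approximating each conjunction very accurately. It also uses the tree structure of classes of VC dimension one (Ben-David, 2015) and the low-degree approximation of powers (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). The meta-learning statements need three further ingredients: certificates that work for every class of dimension one, control of coefficients to bound the number of tasks, and lower-bound populations that are exactly realizable.

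Our lower bound in dimension one composes an outer degree bound with an inner pair of priors, in the spirit of the dual block compositions used by Bun, Kothari and Thaler. The inner pair uses square interpolation nodes, as in Špalek (2008), and Poisson moment matching, as in Wu and Yang (2019). Gains from pooling many small samples are also known for populations of Bernoulli parameters (Tian, Kong and Valiant, 2017; Vinayak et al., 2019).

Theorem 4.3 uses the secret sharing scheme of Shamir (1979) and the duality between approximate degree and bounded indistinguishability (Bogdanov et al., 2016). Nearly linear lower bounds for functions with small certificates are known for quantum queries (Belovs and Špalek, 2013) and for approximate degree (Bun and Thaler, 2017; Sherstov, 2022). A VC class may have an arbitrarily large domain, and this freedom permits our short construction with an explicit exponent.

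## 6 Conclusion

The number of examples per task needed by an optimal proper learner is not determined by the behavior of worst-case ERM. The two have different conditions for vanishing error and, in dimension one, different polynomial rates. In the worst case over families, however, ERM is optimal up to logarithms when there are at most $\exp(\sqrt m)$ tasks or the dimension is at least $\log m$.

### 6.1 Limitations and Future Work

For fixed $d\ge2$, we do not determine the limiting exponent. It lies between $1$ and $4/3$, and is at most $1+1/\lfloor d/4\rfloor$ when $d\ge4$. We do not know whether it always exceeds $1$. The logarithmic gaps also remain. Infinite families and agnostic populations are outside our upper bounds.

## Broader Impact Statement

This work proves mathematical bounds and uses no data. It may inform choices between collecting more tasks and collecting more examples per task, although its hard instances are artificial.

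## Appendix A. Further Discussion of Consistency

The learner of Theorem 4.1 can restrict its choice to consistent classes without changing the proof. It can therefore be viewed as a data-dependent way to break ties in ERM.

The dependence on the data is essential. In the family of Theorem 4.2, consider the two tasks $P_p^1,P_p^2$ of Appendix B.2 with $p$ uniform on $m+1$ points. Both classes are always consistent with $m$ examples from either task. Each class has error $1/(2(m+1))$ on one task and zero on the other. A rule that sees only the set of consistent classes thus has worst-case error at least $1/(4(m+1))$, for every $n$.

## Appendix B. Detailed Proofs

We use the polarization identity twice. Given points $z_1,\dots,z_m$ and a nonempty $J\subseteq[m]$, let $P_J$ be the empirical distribution of $(z_j)_{j\in J}$. Inclusion–exclusion over the images of maps $[m]\to[m]$ gives
$$
\frac1{m!}\sum_{\sigma\in\mathfrak S_m}\delta_{(z_{\sigma(1)},\dots,z_{\sigma(m)})}
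=\sum_{\emptyset\ne J\subseteq[m]}(-1)^{m-|J|}\frac{|J|^m}{m!}\,P_J^{\otimes m}.\tag{2}
$$
The absolute values of the coefficients on the right sum to at most $(2e)^m$.

### B.1 Proof of Proposition 2.2

Put $\varepsilon_0=Cd\log(2M/d)/M$. By Blumer et al. (1989), for a suitable $C$ and any task, the following holds with probability at least $1/2$: every hypothesis in $H$ consistent with $M$ random examples has error at most $\varepsilon_0$. A task with $\operatorname{err}_P(H)>\varepsilon_0$ therefore yields a non-realizable sample with probability at least $1/2$. Such tasks have $Q$-probability at most $2\varphi_M(Q,H)$, which proves (1).

A class $H$ is consistent with probability $(1-\varphi_m(Q,H))^n$. The expected maximum of $\varphi_m(Q,H)$ over consistent classes is thus at most
$$
\int_0^\infty\min\{1,|\mathbb H|e^{-nt}\}\,dt=\frac{1+\log|\mathbb H|}{n}.
$$
Apply (1) with $M=m$. ∎

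### B.2 Proof of Proposition 3.1

For each set system $(Y,\mathcal F)$, add to the domain a marker $a$ and two copies $Y^1,Y^2$ of $Y$. Different systems use disjoint points. For $j\in\{1,2\}$, let $H_j$ contain the indicator of $\{a\}\cup F^j$ for every system and every $F\in\mathcal F$, where $F^j$ is the copy of $F$ in $Y^j$.

Suppose $H_j$ shatters a set of at least two points. The all-ones pattern places the set inside one block $\{a\}\cup Y^j$. It cannot contain $a$, since a hypothesis that is positive somewhere on $Y^j$ is positive at $a$. Hence it is shattered by the copy of $\mathcal F\cup\{\emptyset\}$, and $\operatorname{VC}(H_j)\le d$.

Fix a confusable system. For a distribution $p$ on $Y$, let the task $P_p^j$ return $(a,1)$ with probability $1/2$. Otherwise it returns the $j$th copy of a point drawn from $p$, with label $0$. Hypotheses from other blocks have error $1/2$, so
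$$
\operatorname{err}_{P_p^j}(H_j)=\kappa(p)/2,\qquad \operatorname{err}_{P_p^j}(H_{3-j})=0.
$$
Let $Q_j$ be the equal mixture of $P_p^j$ with $p\sim\nu_0$ and $P_p^{3-j}$ with $p\sim\nu_1$. Then $\operatorname{err}_{Q_j}(H_j)=0$ and $\operatorname{err}_{Q_j}(H_{3-j})\ge\gamma/4$.

A sample of size $m$ from $P_p^j$ can be generated from $m$ draws from $p$. The full training data under $Q_1$ and $Q_2$ are therefore within total variation $n\tau$. Under one of the two populations, the learner selects the wrong class with probability at least $(1-n\tau)/2$. ∎

### B.3 Proof of Theorem 3.2

**Sufficiency.** We prove a slightly stronger statement. Suppose each nonempty $\mathbb G$ has a class $H_{\mathbb G}\in\mathbb H$ whose error is at most $\beta$ on every task supported on a $(\mathbb G,m)$-plausible set. We claim that $\varepsilon^\star_{\mathbb H}(\infty,m)\le\beta$. Condition 2 gives this hypothesis with $\beta=0$.

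Let $\widehat{\mathbb G}$ be the set of consistent classes, and output $H_{\widehat{\mathbb G}}$. If $\operatorname{err}_Q(H^\star)=0$, then $H^\star\in\widehat{\mathbb G}$ almost surely.

Fix $\mathbb G\ni H^\star$ and $M\ge m$. Draw $M$ examples from a fresh task. The class $H^\star$ realizes them almost surely. They form a plausible set unless some $m$ of them refute a class in $\mathbb G$. By uniform convergence (Vapnik and Chervonenkis, 1971), there is a sequence $\rho_M\to0$, depending only on the dimension, such that
$$
\operatorname{err}_Q(H_{\mathbb G})\le\beta+\rho_M+\binom Mm\sum_{H\in\mathbb G}\varphi_m(Q,H).
$$
Since $t(1-t)^n\le1/n$ on $[0,1]$,
$$
\mathbb E\sum_{H\in\widehat{\mathbb G}}\varphi_m(Q,H)\le\frac{|\mathbb H|}{n}.
$$
These bounds are uniform in $Q$. Let $n\to\infty$ and then $M\to\infty$.

**Necessity.** Suppose condition 2 fails for $\mathbb G$. For each $H\in\mathbb H$, choose a plausible set $S_H$ that $H$ does not realize, and let $P_H$ be uniform on $S_H$.

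Averaging (2) over $m$ draws from $P_H$ gives a finite signed representation
$$
P_H^{\otimes m}=\sum_i c_{H,i}\,P_{H,i}^{\otimes m},\qquad \sum_i c_{H,i}=1,
$$
where each $P_{H,i}$ is supported on at most $m$ members of $S_H$. Every class in $\mathbb G$ has zero error on every $P_{H,i}$.

Let $Q_0$ be uniform on the finitely many tasks $P_{H,i}$, over all $H$ and $i$. Choose $t>0$ so small that $Q_0-t\sum_i c_{H,i}\delta_{P_{H,i}}$ is nonnegative for every $H$. Then
$$
Q_H=Q_0-t\sum_i c_{H,i}\delta_{P_{H,i}}+t\,\delta_{P_H}
$$
is a population. It is realizable, because some class in $\mathbb G$ realizes $S_H$. Moreover, $\operatorname{err}_{Q_H}(H)\ge t/|S_H|$.

All the $Q_H$ induce the same law on the training data. Under this law, a learner outputs some $H$ with probability at least $1/|\mathbb H|$. Its expected error on $Q_H$ is at least $t/(|\mathbb H|\max_{H'}|S_{H'}|)$, for every $n$. ∎

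### B.4 Proof of Proposition 3.3

Take disjoint blocks $\{a_i\}\cup Y_i$, $i\ge1$, with strictly increasing sizes $N_i=|Y_i|\ge1$. On each block, one of the two classes is *bare* and the other is *marked*. The bare class contains the indicator of $\{a_i\}$. The marked class contains the indicators of $\{a_i,y\}$ for all $y\in Y_i$. There are no other hypotheses, and both classes have VC dimension one.

The set $S_i=\{(a_i,1)\}\cup(Y_i\times\{0\})$ is realized by the class that is bare on block $i$ and not by the other. Both classes realize its proper subsets. Thus the dual Helly number is infinite.

Suppose $S$ is $(\mathbb H,m)$-plausible and a class $H$ does not realize it. Then $S$ has a positive example, since otherwise a hypothesis from an untouched block would realize it. Both classes realize each single example of $S$, so its positive examples are markers. Since one class realizes $S$, there is exactly one positive example, say $(a_l,1)$. It follows that $H$ is marked on block $l$ and that $S\supseteq S_l$. Plausibility forces $N_l\ge m$. By choosing the lightest point of $Y_l$, we see that $H$ has error at most $1/N_l$ on any task supported on $S$.

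For a one-class subfamily, its only member satisfies condition 2 of Theorem 3.2. It remains to consider $\mathbb G=\mathbb H$.

For part 1, make one class bare on every block. It realizes all $(\mathbb H,1)$-plausible sets, so Theorem 3.2 applies.

For part 2, alternate the bare class from block to block. Choose the sizes so that $1/N_{i+1}\le\beta_m$ for all $m\le N_i$. For every $m$, each class fails on some $S_i$ with $N_i\ge m$, and such a set is plausible. Hence the limiting error is positive.

For the upper bound, let $i$ be the first index with $N_i\ge m$, and take the class that is bare on block $i$. Its error on tasks supported on plausible sets is at most $1/N_{i+1}\le\beta_m$. Apply the stronger sufficiency statement of Appendix B.3. ∎

### B.5 Proof of Theorem 4.1

We first express realizability through linearly many emptiness tests.

**Lemma B.1.** If $\operatorname{VC}(H)\le1$, there are sets $U_0\subseteq\mathcal Z$ and $U(z,j)\subseteq\mathcal Z$, for $z\in\mathcal Z$ and $j\in\{1,2\}$, with the following property. A finite set $S$ is realized by $H$ if and only if $S$ is disjoint from $U_0$ or from some $U(z,j)$ with $z\in S$.

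*Proof.* Fix $f\in H$, and put $A_x=\{h\in H:h(x)\ne f(x)\}$. Any two of these sets are nested or disjoint, since otherwise $H$ would shatter two points.

On a finite subset of $H$, a depth-first traversal of the inclusion tree gives a linear order in which every $A_x$ is an interval. These requirements involve only three hypotheses at a time. By compactness, all of $H$ has such an order.

The hypotheses that err on $z=(x,y)$ form either $A_x$ or its complement. Write this set as a union of two possibly empty intervals $I(z,1)$ and $I(z,2)$.

Say that $z$ *blocks* a nonempty final segment $T$ of $H$ if all hypotheses in some nonempty initial segment of $T$ err on $z$. Let $U_0$ be the set of examples that block $H$. Let $T(z,j)$ consist of the hypotheses above all of $I(z,j)$. If both $I(z,j)$ and $T(z,j)$ are nonempty, let $U(z,j)$ be the set of examples that block $T(z,j)$. Otherwise put $U(z,j)=\mathcal Z$.

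Suppose no member of $S$ blocks a nonempty final segment $T$. Each interval $I(z,j)$ with $z\in S$ that meets $T$ then has a member of $T$ strictly below it. Choose one such member for each interval, and take the least of these finitely many choices. If no interval meets $T$, take any member of $T$. The chosen hypothesis lies in none of the intervals, so it realizes $S$.

Conversely, let $h^\star$ realize $S$. Each nonempty interval $I(z,j)$ with $z\in S$ lies wholly below or wholly above $h^\star$. If none lies below, take $T=H$. Otherwise take the smallest of the nested sets $T(z,j)$ belonging to the intervals below $h^\star$.

Every nonempty initial segment of $T$ contains some $h\le h^\star$. This $h$ lies above all the lower intervals and below all the upper ones, so it realizes $S$. Hence no member of $S$ blocks $T$. ∎

**Parameters.** Put $K=K(n/s,m)$ and
$$
k=\lfloor K/12\rfloor,\qquad M_0=\left\lfloor c_0\left(\frac{km}{\log^2m}\right)^{2/3}\right\rfloor,
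$$
where $c_0$ is a sufficiently small constant. Proposition 2.2 gives the first bound in the minimum. If $M_0<m$, the second bound is at least a constant multiple of the first, and we are done.

Assume $M_0\ge m$. For small $c_0$, we then have $k\ge\max\{1,\log m\}$ and $M_0\le m^2$. Put
$$
R=2M_0+1,\qquad D=\left\lceil\tfrac12\sqrt R\,\log(2m^2)\right\rceil.
$$
Again for small $c_0$,
$$
D\log(R+1)+\log(2m^2)\le C\sqrt{M_0}\log^2m\le\frac{km}{8M_0}\le k.\tag{3}
$$
In particular, $D\le k\le m/12$. Finally, define
$$
b=\lfloor m/(2k)\rfloor,\qquad t=\lfloor(M_0-D)/b\rfloor,\qquad M=D+tb.
$$
These satisfy $D+kb\le m$, $\ 1\le t\le4kM_0/m$, and $M_0/2\le M\le M_0$.

**Approximating realizability.** Fix $H\in\mathbb H$. Let $T_j$ denote the Chebyshev polynomial of degree $j$, and put
$$
q(w)=T_D\!\left(\frac{R+1-2w}{R-1}\right)\Big/\,T_D\!\left(\frac{R+1}{R-1}\right).
$$
The denominator is at least $\frac12e^{2D/\sqrt R}\ge m^2$. Thus $q(0)=1$ and $|q|\le m^{-2}$ on $[1,R]$. All roots of $q$ lie in $[1,R]$. Factoring $q$ therefore shows that its coefficients satisfy $\sum_j|q_j|R^j\le(R+1)^D$.

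For a sample $S=(z_1,\dots,z_M)$, let $W(S)$ count how many of the $2M+1$ emptiness tests in Lemma B.1 succeed. Then $q(W(S))$ is within $m^{-2}$ of the indicator that $H$ fails to realize $S$.

Expand $q(W(S))$ into products of at most $D$ tests. The absolute coefficients sum to at most $(R+1)^D$. Each product has the form $\mathbf 1\{S\cap U=\emptyset\}$, where $U$ is determined by at most $D$ entries of $S$. After relabeling the entries, its expectation under a task $P$ is
$$
\mathbb E_{z_1,\dots,z_D}\Bigl[\mathbf 1\{z_1,\dots,z_D\notin U\}\,y^t\Bigr],
\qquad y=(1-P(U))^b,\tag{4}
$$
with $U=U(z_1,\dots,z_D)$.

**Shortening the sample.** Let $\xi$ be a sum of $t$ independent uniform signs. The identity $\cos^t\theta=\mathbb E\cos(\xi\theta)$ gives $y^t=\mathbb E\,T_{|\xi|}(y)$. Define
$$
r(y)=\mathbb E\bigl[T_{|\xi|}(y)\mathbf 1\{|\xi|\le k\}\bigr]=\sum_{j=0}^k r_jy^j.
$$
The Chebyshev recurrence gives $\sum_j|r_j|\le3^k$. Hoeffding's inequality gives
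$$
|r(y)-y^t|\le2e^{-k^2/(2t)}\le2e^{-km/(8M_0)}\qquad(0\le y\le1).
$$

Replace $y^t$ by $r(y)$ in (4). Conditionally on $z_1,\dots,z_D$, the indicator that the next $jb$ examples all miss $U$ is an unbiased estimate of $y^j$. Only $D+kb\le m$ examples are needed.

Summing these estimates over the expansion gives a function $g_H:\mathcal Z^m\to\mathbb R$ that does not depend on the task. By (3),
$$
\|g_H\|_\infty\le(R+1)^D3^k\le e^{3k},
$$
and, for every population $Q$,
$$
\bigl|\mathbb E\,g_H-\varphi_M(Q,H)\bigr|\le m^{-2}+2(R+1)^De^{-km/(8M_0)}\le2m^{-2}.
$$

**Selecting a class.** Output the class $\widehat H$ that minimizes the average of $g_H$ over the $n$ samples. By the sub-Gaussian maximal inequality, the expected largest deviation of these averages from their means is at most
$$
e^{3k}\sqrt{2s/n}\le3e^{-3k}\le3m^{-2}.
$$
Here we used $s/n\le e^{1-K}\le e^{1-12k}$.

Some class has $\varphi_M(Q,H)=0$, so $\mathbb E\,\varphi_M(Q,\widehat H)\le10m^{-2}$. By (1),
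$$
\mathbb E\operatorname{err}_Q(\widehat H)\le C\,\frac{\log m}{M_0}\le C\,\frac{(\log m)^{7/3}}{(mK)^{2/3}}.\qquad\blacksquare
$$

### B.6 Proof of Theorem 4.2

We begin with priors that hide whether a single Poisson rate is zero.

**Lemma B.2.** Let $L\ge1$ be an integer, and put $\lambda_\star=1/(3840L)$. There are finitely supported distributions $\alpha_1$ and $\alpha_0=(1-\eta)\delta_0+\eta\alpha_+$ on $[0,\infty)$, with $0<\eta\le1/16$, such that:

1. $\alpha_1$ is supported on $[\lambda_\star,\infty)$ and has mean at most $5\lambda_\star$;
2. the Poisson mixtures $\pi_j=\mathbb E_{\lambda\sim\alpha_j}\mathrm{Poi}(\lambda)$ satisfy $\|\pi_0-\pi_1\|_1\le2^{-L}$.

*Proof.* Put $u=1/240$, and take the nodes $u,\frac14,1^2,2^2,\dots,L^2$. The Lagrange weights $\omega_x=\prod_{x'\ne x}x'/(x'-x)$ satisfy $\sum_x\omega_xq(x)=q(0)$ for every polynomial $q$ of degree at most $L+1$.

We have $\omega_u>0$ and $\omega_{1/4}<0$. Wallis's product gives
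$$
|\omega_{1/4}|\le\frac{u}{1/4-u}\cdot\frac\pi2\le13u.
$$
For $1\le j\le L$,
$$
|\omega_{j^2}|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\cdot\frac{u}{j^2-u}\cdot\frac{1/4}{j^2-1/4}\le\frac{u}{j^4}.
$$
Hence the negative part $\omega^-$ has mass at most $15u=1/16$ and first moment at most $5u$.

The measures $\omega^+$ and $\delta_0+\omega^-$ have the same moments through degree $L+1$, and their common mass is at least one. Normalize them and divide all nodes by $16L$. Call the results $\alpha_1$ and $\alpha_0$. This gives the stated form of $\alpha_0$ and part 1.

If $|f|\le1$, the $j$th Taylor coefficient of $\lambda\mapsto\mathbb E f(\mathrm{Poi}(\lambda))$ is at most $2^j/j!$ in absolute value. Both priors are supported on $[0,L/16]$, so
$$
\|\pi_0-\pi_1\|_1\le\sum_{j>L}\frac{(L/8)^j}{j!}\le\sum_{j>L}(e/8)^j\le2^{-L}.\qquad\blacksquare
$$

Apply Proposition 3.1 to the systems of singletons of $[N]$, for all $N\ge2$. Here $\kappa(p)=\min_ip_i$, and the resulting family has dimension one.

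For the term $1/n$, take $N=2$. Let $\nu_0$ be concentrated on $p=(1,0)$, and let $\nu_1$ move mass $1/(2n)$ to $p=(\frac12,\frac12)$. Proposition 3.1 gives error at least $1/(64n)$.

For the other term, put $K=K(n,m)$ and
$$
L=\left\lceil64+4\log_2m+(K^2/m)^{1/3}\right\rceil,\qquad N=2^{15}mL.
$$
Since $2^{L/4}\ge L$ and $2^{L/4}\ge2^{16}m$, we have $2N\le2^{L/2}$. Also $N\le C\bigl(m\log m+(mK)^{2/3}\bigr)$. It therefore suffices to show that the singletons of $[N]$ are $\bigl(m,\frac1{410N},\frac1{2n}\bigr)$-confusable. Suppose they are not.

**Step 1: a separating statistic.** Call $p$ *far* if $\kappa(p)\ge1/(10N)$. Let $\mathcal C_0$, $\mathcal C_{\rm far}$ and $\mathcal C$ be the convex hulls of the measures $p^{\otimes m}$ over $p$ with $\kappa(p)=0$, over far $p$, and over all $p$, respectively. These are compact subsets of a finite-dimensional space.

By assumption, the $\ell_1$ distance between $\mathcal C_0$ and $\frac1{41}\mathcal C_{\rm far}+\frac{40}{41}\mathcal C$ exceeds $1/n$. By the minimax theorem, some $g_0:[N]^m\to[-1,1]$ has expectations on the second set that exceed all its expectations on the first by more than $1/n$. We may take $g_0$ symmetric.

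Subtract from $g_0$ its largest expectation on $\mathcal C_0$. Then divide by its smallest expectation on $\mathcal C_{\rm far}$, which now exceeds $1/n$. We obtain a symmetric $g$ with $\|g\|_\infty\le2n$ such that $G(p)=\mathbb E_{p^{\otimes m}}g$ satisfies
$$
G(p)\le0\ \text{ if }\kappa(p)=0,\qquad
G(p)\ge1\ \text{ if $p$ is far},\qquad
G(p)\ge-\tfrac1{40}\ \text{ always}.\tag{5}
$$
The last inequality follows by mixing $p^{\otimes m}$ with the product measure of a far distribution at which $G=1$.

Since $N>m$, every distribution supported on at most $m$ points has $\kappa=0$, and hence $|G|\le1$. Identity (2) now gives $\|g\|_\infty\le(2e)^m$. The two bounds together give $\|g\|_\infty\le e^{2K}$.

**Step 2: Poisson sampling.** Given a vector of $N$ counts, list the corresponding points in random order. Let $f$ be the expected value of $g$ on the first $m$ points, or zero if there are fewer than $m$. Then $\|f\|_\infty\le e^{2K}$.

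For independent Poisson counts with rates $\lambda=(\lambda_1,\dots,\lambda_N)$, put
$$
F(\lambda)=\mathbb E f=\Pr\bigl[\mathrm{Poi}(\|\lambda\|_1)\ge m\bigr]\;G\bigl(\lambda/\|\lambda\|_1\bigr),
$$
with $F(0)=0$. By (5), $F\ge-1/40$ everywhere, and $F\le0$ whenever a coordinate is zero.

Use the priors of Lemma B.2. For $A\subseteq[N]$, let $\Psi(A)$ be the expectation of $F$ when the rates are independent, with law $\alpha_+$ on $A$ and $\alpha_1$ elsewhere.

When $A=\emptyset$, we always have $\|\lambda\|_1\ge N\lambda_\star\ge8m$, so the Poisson probability above is at least $1/2$. By Markov's inequality, $\|\lambda\|_1\le10N\lambda_\star$ with probability at least $1/2$, and in that case $\lambda/\|\lambda\|_1$ is far. Thus
$$
\Psi(\emptyset)\ge\tfrac14-\tfrac1{40}\ge\tfrac15.
$$

**Step 3: an approximation of NOR.** The function $F$ may be very large when all rates are positive. To control this, choose $A$ to maximize $2^{-|A|}\Psi(A)$. Then
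$$
2^{|A|}/5\le\Psi(A)\le e^{2K},
$$
so $|A|\le3K+3\le N/2$. Put $V=[N]\setminus A$.

For $b\in\{0,1\}^V$, draw independent rates as follows. Use $\alpha_+$ on $A$. For $i\in V$, use $\alpha_0$ if $b_i=1$ and $\alpha_1$ if $b_i=0$. Let $\Phi(b)=\mathbb EF/\Psi(A)$.

Then $\Phi(0)=1$ and $\Phi\ge-1/8$. Suppose $b$ has nonempty support $B$. Outcomes with a zero rate contribute at most zero, so the choice of $A$ gives
$$
\Phi(b)\le\eta^{|B|}\,\frac{\Psi(A\cup B)}{\Psi(A)}\le(2\eta)^{|B|}\le\frac18.
$$
Hence $\Phi$ is within $1/8$ of NOR on at least $N/2$ variables.

**Step 4: truncation.** The count at $i\in V$ has law $\pi_1+b_i(\pi_0-\pi_1)$. Expanding the product measure writes $\Phi$ as a multilinear polynomial in $b$. By Lemma B.2, each coefficient of degree $j$ has absolute value at most $5e^{2K}2^{-Lj}$.

Put $D=\lfloor(6K+10)/L\rfloor$. Since $2N\le2^{L/2}$, the terms of degree greater than $D$ contribute at most
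$$
5e^{2K}\sum_{j>D}(N2^{-L})^j\le5e^{2K}2^{-L(D+1)/2}\le\frac5{32}.
$$
Deleting them leaves a polynomial of degree at most $16K/L$ that is within $\frac18+\frac5{32}<\frac13$ of NOR.

Fact 2.4 gives $(16K/L)^2\ge N/12$. Substituting $N=2^{15}mL$ yields $mL^3<K^2$, contrary to the choice of $L$. ∎

### B.7 Proof of Theorem 4.3

Put $\ell=\lfloor d/4\rfloor$. For each $m\ge d$, we construct a set system with parameters
$$
T=6m^2,\qquad R=\left\lceil\frac{em}{\ell}\,(250m)^{1/\ell}\right\rceil.
$$

**Step 1: tuples that small samples rarely expose.** Call the elements of $[2\ell]\times[R]$ *cells*. A *tuple* chooses one cell in each of the $2\ell$ rows. A set of cells *exposes* a tuple if it contains more than $\ell$ of the tuple's cells. We claim that there is a list of $T$ tuples such that every set of at most $m$ cells exposes fewer than $m$ of them.

Choose the tuples independently and uniformly. Fix a set of $m$ cells, and let $w_i$ be the fraction of row $i$ that it contains. It exposes a random tuple with probability
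$$
\theta\le\sum_{|J|=\ell+1}\ \prod_{i\in J}w_i\le\frac{(m/R)^{\ell+1}}{(\ell+1)!}\le\left(\frac{em}{\ell R}\right)^{\ell+1}.
$$
Let $\bar\theta$ denote the last bound. The probability that some set of $m$ cells exposes at least $m$ tuples is at most
$$
\binom{2\ell R}{m}\binom Tm\bar\theta^{\,m}\le\bigl(12e^2\ell R\,\bar\theta\bigr)^m
=\left(12e^3m\left(\frac{em}{\ell R}\right)^{\ell}\right)^m\le\left(\frac{12e^3}{250}\right)^m<1.
$$
Smaller sets extend to sets of size $m$, so the claim follows. Fix such a list, and write $c_{t,i}$ for the cell of tuple $t$ in row $i$.

**Step 2: the set system.** Fix a prime $q>2\ell$. A *sharing* of $a\in\{0,1\}$ is a vector $(r(1),\dots,r(2\ell))$, where $r\in\mathbb F_q[X]$ has degree at most $\ell$ and $r(0)=a$. We use two standard properties.

- Any $\ell$ coordinates of a uniformly random sharing are jointly uniform, whatever $a$ is.
- A sharing of $0$ and a sharing of $1$ differ in at least $\ell$ coordinates.

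Let $Y$ consist of the pairs $(c,v)$ with $c$ a cell and $v\in\mathbb F_q^T$. For each $t\in[T]$, and all vectors $v_1,\dots,v_{2\ell}$ whose $t$th coordinates form a sharing of $1$, put into $\mathcal F$ the set
$$
\bigl\{(c_{t,i},v):\ i\in[2\ell],\ v\ne v_i\bigr\}.
$$

A nonempty set shattered by $\mathcal F\cup\{\emptyset\}$ lies inside one member of $\mathcal F$, so it meets at most $2\ell$ cells. Within a cell, each member contains either no point or all but one point. Hence a shattered set has at most two points per cell, and the VC dimension is at most $4\ell\le d$.

**Step 3: encoding bits as distributions.** Given $a\in\{0,1\}^T$, draw an independent uniform sharing of each bit $a_t$. For a cell $c$ in row $i$, define $v_c\in\mathbb F_q^T$ as follows. Its $t$th coordinate is the $i$th share of $a_t$ if $c=c_{t,i}$, and zero otherwise. Let $p$ be uniform on the $2\ell R$ points $(c,v_c)$.

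If some $a_t=1$, the vectors at the cells of tuple $t$ define a member of $\mathcal F$ with $p$-mass zero. If $a=0$, the second property of sharings shows that every member of $\mathcal F$ contains at least $\ell$ points of the support. Thus
$$
\kappa(p)=0\ \text{ if }a\ne0,\qquad \kappa(p)\ge\frac1{2R}\ \text{ if }a=0.\tag{6}
$$

To draw $m$ points from $p$, first draw $m$ uniform cells, independently of $a$, and then reveal their vectors. Condition on the cells. The revealed shares are independent across tuples, and those of an unexposed tuple are uniform. Their joint law therefore depends on at most $m-1$ bits of $a$. It follows that the probability of any given sample, averaged over the sharings, is a polynomial in $a$ of degree at most $m-1$.

**Step 4: matching the sample laws.** By Fact 2.4, no polynomial of degree at most $m-1$ is within $1/3$ of $\mathrm{NOR}_T$. Linear programming duality gives a function $\psi:\{0,1\}^T\to\mathbb R$ that is orthogonal to all such polynomials and satisfies
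$$
\|\psi\|_1=1,\qquad \psi(0)=\langle\psi,\mathrm{NOR}_T\rangle>\tfrac13.
$$
Orthogonality to constants makes $2\psi^-$ and $2\psi^+$ probability distributions. The first gives the zero vector no mass. The second gives it mass greater than $2/3$.

Let $\nu_0$ and $\nu_1$ be the laws of $p$ when $a$ is drawn from $2\psi^-$ and $2\psi^+$, respectively. By Step 3, they induce identical laws on samples of size $m$. By (6), the system is $(m,\frac1{3R},0)$-confusable.

Apply Proposition 3.1 to these systems for all $m\ge d$. For every $n$,
$$
\varepsilon^\star_{\mathbb H}(n,m)\ge\frac1{24R}\ge c\,\frac{d}{m^{1+1/\ell}}.\qquad\blacksquare
$$

### B.8 Proof of Corollary 4.4

The second and third rows follow from Theorems 4.1 and 4.2. In those rows $1/n\le e^{-\sqrt m}$, which is absorbed by the other term.

Proposition 2.2 gives the upper bounds in the first and last rows, and Theorem 4.2 gives the lower bound $c/n$.

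If $d\ge\max\{4,\log m\}$, then $m^{1/\lfloor d/4\rfloor}\le e^8$, so Theorem 4.3 gives the lower bound $cd/m$. If $\log m\le d<4$, then $m$ is bounded, and Theorem 4.2 gives the same conclusion. Finally, if $d<\log m$ and $\log n\le\sqrt m$, Theorem 4.2 gives the lower bound $c/(m\log m)\ge cd/(m\log^2m)$. ∎
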